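# Nuclear Norm Interpolation Can Predict at the Minimax Rate in High-dimensional Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard theory for nuclear norm estimation of conditional latent factor models requires a penalty above the noise level. We give conditions under which the penalty can be lowered to zero, where the estimator fits every noisy return exactly. Our main theorem bounds the truncated mean square error in predicting the common component of an omitted return. It allows fixed characteristics, assumes independent sub-Gaussian errors with regular densities, and does not use restricted strong convexity. We apply it to $N$ assets with asset-specific coefficients, $T$ periods, an incoherent signal of bounded rank, and $p$ sub-Gaussian characteristics that are i.i.d. across assets and weakly dependent over time. If $\log^2(NT)\le p\le T$ and $N\ge (T/p)^5\log^3(NT)$, the interpolator attains the minimax rate $p/T$. Under serial independence, isotropy, homoskedasticity and further growth conditions, we obtain the exact asymptotic risk. No penalty up to a constant multiple of the noise level then improves on interpolation.

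## 1 Introduction

Conditional factor models let pricing errors and risk exposures move with observed characteristics. Chen (2022) studies the model

$$
y_{it}=\mu_{it}+\varepsilon_{it},\qquad \mu_{it}=x_{it}'(a_i+B_if_t),\qquad i\le N,\ t\le T, \tag{1}
$$

where $x_{it}\in\mathbf R^p$ is observed and $f_t\in\mathbf R^K$ is latent. The vectors $a_i+B_if_t$ form an $Np\times T$ matrix $\Pi$ of rank $r\le K+1$. It is estimated by least squares with the nuclear norm penalty $\lambda\|\cdot\|_*$.

This matrix has $p$ times as many entries as there are returns, so regularization appears indispensable. Following Negahban and Wainwright (2011), Chen takes $\lambda$ above a multiple of the noise level, which has order $\sqrt{Np+T}$. For asset-specific coefficients, restricted strong convexity is also assumed. Simulations in that paper suggest that the choice of $\lambda$ is critical, and cross-validation is proposed to make it.

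We ask what happens below the noise level. The extreme case $\lambda=0$ is the matrix of smallest nuclear norm that reproduces every observed return. We measure performance by the squared error, truncated at one, in predicting $\mu_{it}$ when $y_{it}$ is left out. Throughout, errors are independent and sub-Gaussian, with densities that are bounded, and bounded away from zero near the origin. A general risk bound (Theorem 4.1) and its method of proof give four results.

1. **Consistency for arbitrary characteristics.** Suppose $\|x_{it}\|^2\asymp p$, $\|\Pi\|_*=O(\sqrt{NT})$, $p/T\to0$ and $T\log^2(NT)/N\to0$. Then the interpolator predicts consistently. The characteristics may be persistent or common to all assets, and $\Pi$ need not be identified (Corollary 5.1).
2. **The minimax rate.** Under the conditions in the abstract, every $\lambda$ from zero to a constant multiple of the noise level attains the minimax rate $p/T$, with no logarithmic loss. A parallel result holds for the homogeneous model with Gaussian characteristics and $p$ much larger than $N$ (Corollary 5.2).
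3. **The exact risk.** With serially independent isotropic characteristics, error variance $\sigma^2$, and the growth conditions of Theorem 5.1, the risk is asymptotically $2r\sigma^2p/T$ on the whole interval $0\le\lambda\le\sigma\sqrt{Np}$. It increases to the right of that interval.
4. **The factors.** For weakly dependent characteristics and an incoherent signal with strong factors, the interpolator recovers $K$ and the factor space when $p/T\to0$ and $Np/T^2\to\infty$ (Theorem 5.2).

The intuition is as follows. When $\Pi$ is tall, absorbing a residual vector $e$ costs about $\sqrt{T/p}\,\|e\|$ in nuclear norm. Interpolation therefore acts like a penalty set at the noise level itself. The usual cone argument needs a margin above that level, so we work with the dual solution instead. The sign of each dual coordinate reveals on which side of the omitted return its prediction lies.

Harmless interpolation is best understood for the Euclidean norm (Bartlett et al., 2020), where implicit regularization is well known (Kobak et al., 2020). Applications to factor regressions and economic forecasting include Bunea et al. (2022), Kelly et al. (2024), and Carriero et al. (2026). Koehler et al. (2021) treat general norms under Gaussian designs. With isotropic Gaussian designs, the minimum $\ell_1$ norm interpolator converges only logarithmically (Wang et al., 2022), whereas suitable $\ell_q$ norms come close to optimal rates (Donhauser et al., 2022).

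The closest result for the nuclear norm is due to Chinot et al. (2022). For i.i.d. Gaussian measurement matrices, they bound the squared error of the interpolator by a multiple of the average squared noise, which does not give consistency. Erba et al. (2025) and Defilippis et al. (2025) study related estimators for quadratic networks with Gaussian inputs through state evolution. Boursier et al. (2022) study tuned multi-task estimators with few observations per task. Data-driven penalties are analyzed by Beyhum and Gautier (2019) and Hamidi and Bayati (2022). To our knowledge, no earlier result proves that nuclear norm interpolation attains a vanishing minimax rate under nonvanishing noise.

Sections 2 and 3 describe the models and the estimator. Section 4 states the general bound, Section 5 specializes it, and Section 6 concludes. Proofs are in the appendices.

## 2 Nested Models

A homogeneity restriction confines the columns of the coefficient matrix to an $m$-dimensional subspace of $\mathbf R^{Np}$. Orthonormal coordinates for that subspace preserve the nuclear norm. In these coordinates the model is

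$$
y_{it}=w_{it}'\Pi e_t+\varepsilon_{it},\qquad \Pi\in\mathbf R^{m\times T},\qquad (i,t)\in\mathcal I, \tag{2}
$$

where $e_t$ is a coordinate vector and $\mathcal I$ is the set of observed cells. Let $W_t$ be the $N_t\times m$ matrix whose rows are the $w_{it}'$ observed at date $t$.

**Example 2.1 (Unconstrained models).** Here $m=Np$ and $w_{it}=e_i\otimes x_{it}$. Classical factor models ($x_{it}=1$) and state-varying factor models ($x_{it}$ common across $i$) are special cases.

**Example 2.2 (Semiparametric models).** Let $x_{it}=(1,x_{it}^{*\prime})'$, with only the intercept asset-specific. Then $m=N+p-1$ and $w_{it}=(e_i',x_{it}^{*\prime}/\sqrt N)'$. We impose no box constraint.

**Example 2.3 (Homogeneous models).** All coefficients are common across assets, so $m=p$ and $w_{it}=x_{it}/\sqrt N$.

## 3 Estimation Strategy

Write $n=NT$, with $N,T\ge2$. We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Cells are indexed by $j=(i,t)$. Define $\mathcal X\Gamma=(w_{it}'\Gamma e_t)_{(i,t)\in\mathcal I}$. The adjoint of $\mathcal X$ is

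$$
G(u)=(W_1'u_1,\ldots,W_T'u_T),\qquad u\in\mathbf R^{\mathcal I}.
$$

For $\lambda>0$, Chen's estimator is

$$
\hat\Pi(\lambda)\in\operatorname*{arg\,min}_{\Gamma}\ \frac1{2\lambda}\|y-\mathcal X\Gamma\|^2+\|\Gamma\|_* . \tag{3}
$$

Let $\hat\Pi(0)$ minimize $\|\Gamma\|_*$ among the least squares solutions. Under Assumption 4.2 below, $\mathcal X$ is onto, so $\mathcal X\hat\Pi(0)=y$. Ties are broken by any measurable rule that uses only the data being fitted.

Let $\hat\Pi^{(-j)}$ be the estimator computed without cell $j$. Define

$$
\Delta_j=w_{it}'\big(\hat\Pi^{(-j)}-\Pi\big)e_t,\qquad 
\mathcal R(\lambda)=\frac1n\,E\sum_{j\in\mathcal I}\min\{\Delta_j^2,1\}. \tag{4}
$$

Apart from the truncation and the error variance, this is the target of Chen's cross-validation criterion with one cell per fold.

**Remark 3.1.** If $|\mu_{it}|\le M$ and predictions are clipped to $[-M,M]$, their ordinary mean square error is at most a constant times $\mathcal R$. If cells are observed independently with probability $q<1$, then $(1-q)n\mathcal R/q$ is the expected total truncated loss of the full-sample estimator on the missing cells. Indeed, $\hat\Pi^{(-j)}$ does not depend on whether $j$ is observed, and equals $\hat\Pi$ when it is not.

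**Remark 3.2.** The choice among interpolators matters. In Example 2.1, a gradient method started at zero with no penalty returns the interpolator of smallest Frobenius norm, which predicts zero for every omitted cell. Poor performance of that estimator says nothing about $\hat\Pi(0)$. Our results concern exact minimizers, and we have not rerun the simulations in Chen (2022).

## 4 Asymptotic Analysis

In this section the characteristics and $\mathcal I$ are fixed, or conditioned on. Fix a large constant $C_0$. The constants $c,C>0$ depend only on $C_0$.

**Assumption 4.1.** Given the characteristics and $\mathcal I$, the errors are independent, have mean zero, and have sub-Gaussian norms at most $C_0$. Each has a density that is at most $C_0$ everywhere and at least $1/C_0$ on $[-1/C_0,1/C_0]$.

The error variances may differ across cells. They lie in $[c,C]$.

**Assumption 4.2.** For some $\kappa>0$, with $\ell=\sqrt{N\kappa}$ and $h=n/\ell$:

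(i) $N_t\ge N/C_0$, and the eigenvalues of $W_tW_t'$ lie in $[\kappa/C_0,C_0\kappa]$, for all $t$;

(ii) $\|\Pi\|_*\le C_0h$;

(iii) there are $\gamma\ge0$, $d\in\mathbf R^{\mathcal I}$, and a $T\times k$ matrix $V$ with orthonormal columns ($k=0$ is allowed), such that

$$
G(d)'G(d)\preceq VV'+\gamma I_T,\qquad \langle G(d),\Pi\rangle\ge\|\Pi\|_*-\gamma h .
$$

Here $\ell$ is the order of the noise level, and $h$ is the order of the nuclear norm needed to interpolate pure noise. Part (iii) is an approximate dual certificate for the noiseless problem, in the spirit of Candès and Recht (2009). It always holds with $k=0$, $d=0$ and $\gamma=\|\Pi\|_*/h$. A better certificate gives a better rate.

The design also enters through

$$
\nu=\max\Big\{\Big\|\sum_tW_t'W_t\Big\|,\ \frac1\kappa\max_t\sum_s\|W_tW_s'\|^2\Big\},\qquad \omega=\frac{\sqrt\nu\,\log n}{\ell},
$$

$$
\chi=\frac1{n\kappa^2}\sum_t\|\operatorname{offdiag}(W_tW_t')\|_F^2 .
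$$

**Theorem 4.1.** *Suppose Assumptions 4.1 and 4.2 hold. For every nonrandom $\lambda\in[0,C_0\ell]$,*

$$
\mathcal R(\lambda)\le C\Big(\frac{mk}{NT}+\gamma+\chi+\sqrt\omega\Big).
$$

The bound is nonasymptotic and does not deteriorate as $\lambda\downarrow0$. Its first term is a parameter count divided by the sample size. Its last two terms bound the cost of fitting the noise and do not involve $\Pi$.

## 5 Revisiting Nested Models

We take $\kappa=p$, $1$ and $p/N$ in Examples 2.1, 2.2 and 2.3, respectively. Throughout this section, Assumption 4.1 holds and $\lambda\in[0,C_0\ell]$ is nonrandom.

### 5.1 Arbitrary characteristics

**Corollary 5.1.** *Suppose $\|\Pi\|_*\le C_0\sqrt{NT}$ and $N_t\ge N/C_0$ for all $t$.*

*(i) In Example 2.1, if $p\le T$ and $p/C_0\le\|x_{it}\|^2\le C_0p$, then*

$$
\mathcal R(\lambda)\le C\Big\{\sqrt{p/T}+\big(T\log^2n/N\big)^{1/4}\Big\}.
$$

*(ii) In Example 2.2, if $\max_t\|N^{-1}\sum_ix^*_{it}x_{it}^{*\prime}\|\le C_0$, then*

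$$
\mathcal R(\lambda)\le C\Big\{T^{-1/2}+p/N+\big(T\log^2n/N\big)^{1/4}\Big\}.
$$

Neither part assumes independence or time variation of the characteristics. The pattern of missing values is arbitrary, subject to the lower bound on $N_t$.

### 5.2 Weakly dependent characteristics

From now on, the expectation in (4) also averages over the characteristics and $\mathcal I$. The matrix $\Pi$ is nonrandom.

**Assumption 5.1.** (i) $(x_{i1}',\ldots,x_{iT}')'=\bar x+Lz_i$, where $\bar x$ and $L$ are nonrandom and $\|L\|\le C_0$. The $z_i$ are i.i.d. vectors whose coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $C_0$. (ii) The eigenvalues of $\Theta_t=E[x_{it}x_{it}']$ lie in $[1/C_0,C_0]$. (iii) $p\ge\log^2n$.

This permits a constant regressor, correlated characteristics, stable autoregressive dynamics and changing second moments.

**Assumption 5.2.** The singular value decomposition $\Pi=U\Sigma V'$ has rank $1\le r\le C_0$ and $\|\Sigma\|\le C_0\sqrt{NT}$. The rows $v_t'$ of $V$ satisfy $\|v_t\|^2\le C_0/T$. In Example 2.1, the $p\times r$ blocks $U_i$ of $U$ satisfy $\|U_i\|^2\le C_0/N$.

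No lower bound on factor strength is imposed here.

**Corollary 5.2.** *Suppose Assumptions 5.1 and 5.2 hold.*

*(i) In Example 2.1, let $p\le T$. Let cells be observed with probability $q\in[1/C_0,1]$, independently of each other and of the data. Then*

$$
\mathcal R(\lambda)\le C\Big\{\frac pT+\Big(\frac{T\log^3n}{Np}\Big)^{1/4}\Big\}.
$$

*(ii) In Example 2.3, let the panel be complete, the $z_i$ Gaussian, and $N\le p\le NT$. Then*

$$
\mathcal R(\lambda)\le C\Big\{\frac p{NT}+\frac Np+\Big(\frac{T\log^3n}{p}\Big)^{1/4}\Big\}.
$$

*(iii) In either setting, let the panel be complete, the errors standard normal, and $C_0$ and $n$ sufficiently large. For any predictors $\tilde\mu_j$ based on the data,*

$$
\sup_{\Pi}\frac1n\sum_jE\min\{(\tilde\mu_j-\mu_j)^2,1\}\ge c\,\frac m{NT},
$$

*where the supremum is over matrices satisfying Assumption 5.2.*

Thus interpolation is minimax rate optimal in the unconstrained model whenever $N\ge(T/p)^5\log^3n$. One example is $N=T$ and $p\asymp T^{0.9}$. In the homogeneous model it is optimal when $N\ge(NT/p)^5\log^3n$ and $p\ge N\sqrt T$, a range with many more characteristics than assets.

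### 5.3 The exact risk and the factors

**Theorem 5.1.** *Consider Example 2.1 with a complete panel under Assumptions 5.1 and 5.2. Suppose the $x_{it}$ are independent over $t$, $\Theta_t=I_p$, and all errors have conditional variance $\sigma^2$. Suppose also that*

$$
\frac pT\to0,\qquad \frac{p^2}T\to\infty,\qquad \frac{N(p/T)^5}{\log^3n}\to\infty,\qquad \frac{\sigma_r(\Pi)}{\sqrt{Np}}\to\infty,
$$

*where $\sigma_r(\Pi)$ is the smallest nonzero singular value. Then, uniformly over $0\le\lambda\le C_0\sqrt{Np}$,*

$$
\mathcal R(\lambda)=(1+o(1))\,\frac{r\big[\sigma^2Np+\max\{\lambda^2,\sigma^2Np\}\big]}{NT}.
$$

The first term, $r\sigma^2p/T$, is the usual variance of least squares with known factors. The second is a squared shrinkage bias. The interpolator uses neither $\sigma$ nor $r$, yet it asymptotically matches the best penalty in the stated range.

The next result concerns the full-sample estimator.

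**Theorem 5.2.** *In the setting of Corollary 5.2(i), suppose $p/T\to0$ and $Np/T^2\to\infty$. Then*

$$
\big\|\hat\Pi(\lambda)'\hat\Pi(\lambda)-\Pi'\Pi\big\|=o_p(NT).
$$

Let $M_T=I_T-1_T1_T'/T$ and $F=(f_1,\ldots,f_T)'$. With strong factors, $M_T\Pi'\Pi M_T/(NT)$ has $K$ eigenvalues above some constant $c_1>0$, and the rest are zero. Counting the eigenvalues of $M_T\hat\Pi'\hat\Pi M_T/(NT)$ above $c_1/2$ then estimates $K$ consistently, by Weyl's inequality. The associated eigenvectors consistently estimate the span of $M_TF$, by the Davis–Kahan theorem. Both conclusions include $\lambda=0$.

## 6 Concluding Remarks

In sufficiently tall conditional factor models, minimizing the nuclear norm supplies the shrinkage that an explicit penalty would provide. Under the conditions of Section 5, a perfect in-sample fit is compatible with minimax prediction and with recovery of the factors.

Our loss concerns an omitted return given the rest of the panel, and does not cover forecasts of future periods. We do not claim Frobenius norm rates for the full-sample interpolator. Independence of the errors and strict exogeneity of the characteristics are used in the proofs. Finally, we do not know whether the term $\sqrt\omega$, and hence the exponent 5 in the condition on $N$, can be improved.

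## Appendix A. Proof of Theorem 4.1

We use four published inequalities. Below, the $\varsigma_j$ are independent random signs and $x\ge1$.

- **Hanson–Wright** (Rudelson and Vershynin, 2013), combined with the sub-Gaussian tail bound. If $z$ has independent centered coordinates with bounded sub-Gaussian norms, then with probability at least $1-4e^{-x}$,
$$|z'Az-Ez'Az+b'z|\le C\{(\|A\|_F+\|b\|)\sqrt x+\|A\|x\}.$$
- **Matrix Khintchine** (Tropp, 2015, Chapter 4). For $T\times T$ matrices $A_j$,
$$E\Big\|\sum\varsigma_jA_j\Big\|^2\le C\log(2T)\max\Big\{\Big\|\sum A_jA_j'\Big\|,\Big\|\sum A_j'A_j\Big\|\Big\}.$$
- **Matrix Chernoff** (Tropp, 2015, Chapter 5). Let $A_j$ be independent $T\times T$ matrices with $0\preceq A_j\preceq bI$ and $\|\sum EA_j\|\le a$. With probability at least $1-Te^{-x}$, $\|\sum A_j\|\le a+C(\sqrt{abx}+bx)$.
- **Contraction** (Meir and Zhang, 2003, Lemma 5). For 1-Lipschitz $\phi_j$ and any function $g$,
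$$E\sup_z\Big[g(z)+\sum\varsigma_j\phi_j(z_j)\Big]\le E\sup_z\Big[g(z)+\sum\varsigma_jz_j\Big].$$

Put $\mathcal D(u)=u'y-\frac\lambda2\|u\|^2$. Since $\mathcal X$ is onto, convex duality shows that the optimal value of (3), or of the interpolation problem, is

$$
\operatorname{val}(y)=\max\{\mathcal D(u):\|G(u)\|\le1\}.
$$

Let $\hat u$ be the maximizer of smallest norm. Assumption 4.2(i) gives

$$
\kappa\|u_t\|^2\le C\|G(u)e_t\|^2 . \tag{A.1}
$$

For a $T\times T$ matrix $Q\succeq0$, define the symmetric matrix $\mathcal K_Q$ by

$$
\|u\|_Q^2=u'\mathcal K_Qu=\lambda\|u\|^2+\operatorname{tr}[QG(u)'G(u)].
$$

When it is invertible, set $u^Q=\mathcal K_Q^{-1}y$ and $J(Q)=\frac12\operatorname{tr}Q+\frac12y'\mathcal K_Q^{-1}y$. This is the variational form used in multi-task learning (Argyriou et al., 2008). Completing the square gives, for all $u$,

$$
\mathcal D(u)=J(Q)-\tfrac12\|u-u^Q\|_Q^2-\tfrac12\operatorname{tr}\big[Q\{I-G(u)'G(u)\}\big]. \tag{A.2}
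$$

For conformable $Z_1,Z_2$ and $e=y-\mathcal X(Z_1Z_2')$, we also have

$$
2J(Z_2Z_2'+Q)\le\|Z_1\|_F^2+\|Z_2\|_F^2+\operatorname{tr}Q+e'\mathcal K_Q^{-1}e. \tag{A.3}
$$

This follows from $y'\mathcal K^{-1}y=\max_u(2u'y-u'\mathcal Ku)$ and $2\langle G(u)Z_2,Z_1\rangle\le\|G(u)Z_2\|_F^2+\|Z_1\|_F^2$.

For random vectors $u$ and $\zeta$, write

$$
M(u)=E[G(u)'G(u)],\qquad \Psi(\zeta)=E\sum_j(|\zeta_j|-|\varepsilon_j|)_+ .
$$

The functional $\Psi$ is convex. We call a vector *affine* if it is an affine function of $\varepsilon$. Note that $h=T\ell/\kappa$.

**Proof of Theorem 4.1.** Put $\delta=\gamma+mk/n$. Since $\mathcal R\le1$, we may assume $\delta\le1$ and $\omega\le1/16$.

*Step 1: a dual vector for the noise.* For $b\ge0$, let

$$
g_t(b)=E\|W_t'(bW_tW_t'+\lambda I)^{-1}\varepsilon_t\|^2\asymp\frac{\ell^2}{(b\kappa+\lambda)^2},
$$

with $g_t(0)=\infty$ if $\lambda=0$. Let $b_t$ be the smallest $b\geq 0$ with $g_t(b)\le1$. Either $b_t=0$ or $g_t(b_t)=1$. Since $\lambda\le C_0\ell$, in both cases $b_t\kappa+\lambda\asymp\ell$.

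Set $Q_0=\operatorname{diag}(b_t)$, $\mathcal K_0=\mathcal K_{Q_0}$ and $u^0=\mathcal K_0^{-1}\varepsilon$. Then

$$
c\ell I\preceq\mathcal K_0\preceq C\ell I,\qquad M(u^0)=\operatorname{diag}(g_t(b_t))\preceq I,\qquad \operatorname{tr}[Q_0(I-M(u^0))]=0 .
$$

By (A.2) with $\varepsilon$ in place of $y$,

$$
J_0:=\tfrac12\operatorname{tr}Q_0+\tfrac12E\varepsilon'\mathcal K_0^{-1}\varepsilon=E\big[u^{0\prime}\varepsilon-\tfrac\lambda2\|u^0\|^2\big]\le Ch .
$$

*Step 2: adding the signal.* Let $\Omega=\operatorname{Var}(\varepsilon)$. Let $P$ be the orthogonal projection onto

$$
\{\Omega^{1/2}\mathcal K_0^{-1}\mathcal X(ZV'):Z\in\mathbf R^{m\times k}\},
$$

and define $\tilde u=\mathcal K_0^{-1}\Omega^{1/2}(I-P)\Omega^{-1/2}\varepsilon$.

By construction, $G(\tilde u)V=0$. Also $\operatorname{Var}(\tilde u)\preceq\operatorname{Var}(u^0)$, so $M(\tilde u)\preceq I$. Together these give

$$
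M(d+\tilde u)\preceq G(d)'G(d)+I-VV'. \tag{A.4}
$$

By (A.1) and $m\ge N/C_0$, we have $\ell^2\|d\|^2\le CN(k+\gamma T)\le C\delta n$. Moreover, $E\|\tilde u\|^2\le E\|u^0\|^2$. Since $P$ has rank at most $mk$,

$$
E\tilde u'\varepsilon\ge Eu^{0\prime}\varepsilon-Cmk/\ell,\qquad \ell^2E\|\tilde u-u^0\|^2\le Cmk .
$$

Consequently,

$$
E\mathcal D(d+\tilde u)\ge\langle G(d),\Pi\rangle+J_0-C\delta h. \tag{A.5}
$$

Let $u^\circ=(1+\gamma)^{-1/2}(d+\tilde u)$. Assumption 4.2 now yields

$$
M(u^\circ)\preceq I,\qquad E\mathcal D(u^\circ)\ge\|\Pi\|_*+J_0-C\delta h,\qquad \ell^2E\|u^\circ-u^0\|^2\le C\delta n .
$$

Take $Q_1=(\Pi'\Pi)^{1/2}+Q_0$. Applying (A.3) to a balanced factorization of $\Pi$ gives $EJ(Q_1)\le\|\Pi\|_*+J_0$. Thus Lemma A.2 below applies, with $C\delta$ in place of $\delta$.

*Step 3: prediction.* Put $\beta_j=\ell/(\mathcal K_0)_{jj}\in[c,C]$ and $\zeta_j=\ell\hat u_j-\beta_j\varepsilon_j$. We have

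$$
\ell\,\|\mathcal K_0^{-1}-(\operatorname{diag}\mathcal K_0)^{-1}\|_F\le C\ell^{-1}\|\operatorname{offdiag}\mathcal K_0\|_F\le C\sqrt{n\chi}.
$$

Hence $\zeta$ is the sum of $\ell(\hat u-u^\circ)$ and an affine vector whose expected squared norm is at most $C(\delta+\chi)n$. Convexity and Lemmas A.2 and A.4(iii) give

$$
\Psi(s\zeta)\le Cs^2(\delta+\chi+\sqrt\omega)n\qquad(s\ge1). \tag{A.6}
$$

Let $\mathcal A_j$ be the event that $\varepsilon_j$ lies strictly between $0$ and $\Delta_j$. Since $\Delta_j$ is independent of $\varepsilon_j$, the lower bound on the density implies

$$
E\big[|\varepsilon_j|1_{\mathcal A_j}\big]\ge cE\min\{\Delta_j^2,1\}.
$$

On $\mathcal A_j$, Lemma A.1 gives $\hat u_j\varepsilon_j\le0$. Therefore $|\zeta_j|\ge\beta_j|\varepsilon_j|$, which implies $|\varepsilon_j|\le(2|\zeta_j|/\beta_j-|\varepsilon_j|)_+$. Summing over $j$ shows that $n\mathcal R(\lambda)\le C\Psi(C\zeta)$. Now apply (A.6). ∎

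### A.1 Technical Lemmas

These lemmas use Assumptions 4.1 and 4.2(i)–(ii).

**Lemma A.1.** *For every cell, $\hat u_j(\varepsilon_j-\Delta_j)\ge0$.*

Gibbs et al. (2025) use an analogous relation between dual signs and leave-one-out fits in quantile regression.

*Proof.* Obtain $y^-$ from $y$ by replacing $y_j$ with $\mu_j+\Delta_j$. Evaluating at $\hat\Pi^{(-j)}$ shows that $\operatorname{val}(y^-)$ is at most the optimal value without cell $j$. That value is at most $\operatorname{val}(y)$. On the other hand, $\hat u$ is dual feasible for $y^-$, so $\operatorname{val}(y^-)\ge\operatorname{val}(y)+\hat u_j(\Delta_j-\varepsilon_j)$. ∎

**Lemma A.2.** *Let $\omega\le1/16$. Let $Q_1\succeq0$ be nonrandom with $\mathcal K_{Q_1}\succeq c\ell I$. Suppose $u^\circ$ is affine, $M(u^\circ)\preceq I$, and $EJ(Q_1)-E\mathcal D(u^\circ)\le\delta h$. Then*

$$
\Psi\big(s\ell(\hat u-u^\circ)\big)\le Cs^2(\delta+\sqrt\omega)n\qquad(s\ge1).
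$$

*Proof.* Put $\eta=\omega^{1/4}\le1/2$. Let $Q^*$ minimize the smooth coercive function $EJ(Q)$ over $Q\succeq\eta Q_1$. Write $A=\mathcal K_{Q^*}^{-1}$, $u^*=Ay$ and $u^1=u^{Q_1}$. The matrix $A$ is nonrandom, and $\|A\|\le C/(\eta\ell)$.

The gradient of $EJ$ at $Q^*$ is $\frac12(I-M(u^*))$. The first-order conditions are therefore

$$
M(u^*)\preceq I,\qquad \operatorname{tr}[(Q^*-\eta Q_1)(I-M(u^*))]=0 .
$$

Let $S^*=\operatorname{tr}[Q_1(I-M(u^*))]\ge0$. Applying (A.2) at $Q^*$ and at $Q_1$ gives

$$
E\mathcal D(u^*)+\tfrac\eta2S^*=EJ(Q^*)\ge E\mathcal D(u^\circ)\ge EJ(Q_1)-\delta h,
$$

$$
E\mathcal D(u^*)=EJ(Q_1)-\tfrac12E\|u^*-u^1\|_{Q_1}^2-\tfrac12S^* .
$$

Identity (A.2) also gives $E\|u^\circ-u^1\|_{Q_1}^2\le2\delta h$. Hence

$$
S^*\le4\delta h,\qquad \ell^2E\|u^*-u^1\|^2+\ell^2E\|u^*-u^\circ\|^2\le C\delta n. \tag{A.7}
$$

We next compare $\hat u$ with $u^*$. Put $\rho=\max\{1,\|G(u^*)\|\}$. The vector $u^*/\rho$ is feasible, so $\mathcal D(\hat u)\ge\mathcal D(u^*/\rho)\ge\mathcal D(u^*)/\rho$. Thus

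$$
\mathcal D(u^*)-\mathcal D(\hat u)\le(\rho-1)\mathcal D(\hat u).
$$

By (A.1), $0\le\mathcal D(\hat u)\le\|\Pi\|_*+C\sqrt{T/\kappa}\,\|\varepsilon\|$, and the right side has $L^2$ norm at most $Ch$. Lemma A.3 gives $\|\rho-1\|_{L^2}\le C\omega/\eta$. By (A.2), (A.7) and Cauchy–Schwarz,

$$
\tfrac12E\|\hat u-u^*\|_{Q^*}^2\le EJ(Q^*)-E\mathcal D(\hat u)\le C(\eta\delta+\omega/\eta)h. \tag{A.8}
$$

Choose $C_1$ with $\|\mathcal K_{Q_1}^{-1}\|\le C_1/\ell$. Let $\mathcal E$ be spanned by the eigenvectors of $A$ with eigenvalues above $2C_1/\ell$. The variance part of (A.7) gives $\ell^2\|A-\mathcal K_{Q_1}^{-1}\|_F^2\le C\delta n$. Each of these eigenvectors contributes at least $C_1^2$ to the left side, so $\dim\mathcal E\le C\delta n$.

Write $\ell(\hat u-u^*)=\zeta^{(1)}+\zeta^{(2)}$, with $\zeta^{(1)}\perp\mathcal E$ and $\zeta^{(2)}\in\mathcal E$. The eigenvalues of $\mathcal K_{Q^*}$ are at least $c\ell$ on $\mathcal E^\perp$ and at least $c\eta\ell$ on $\mathcal E$. Therefore (A.8) gives

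$$
\eta^{-1}E\|\zeta^{(1)}\|^2+E\|\zeta^{(2)}\|^2\le C(\delta+\omega/\eta^2)n .
$$

Let $\zeta^{(3)}=\ell(u^*-u^\circ)$, which is affine. Apply parts (i), (ii) and (iii) of Lemma A.4 to $3s\zeta^{(1)}$, $3s\zeta^{(2)}$ and $3s\zeta^{(3)}$, respectively. Convexity yields the bound $Cs^2(\delta+\omega/\eta^2+\eta^2)n$, as required. ∎

**Lemma A.3.** *Let $u=d+A\varepsilon$, with $d$ and $A$ nonrandom and $M(u)\preceq I$. Put $\epsilon=\|A\|\sqrt\nu\log n$. Then $\|(\|G(u)\|-1)_+\|_{L^2}\le C(\epsilon+\epsilon^2)$.*

*Proof.* Write $G=G(u)$ and $Z=\|G'G-M(u)\|$, so that $\|G\|^2\le1+Z$. Let $(\check\varepsilon,\check u,\check G)$ be an independent copy, and put $S=G+\check G$. The matrix $G'G-\check G'\check G$ is the symmetric part of $S'(G-\check G)$. By Jensen's inequality,

$$
EZ^2\le E\|S'(G-\check G)\|^2 .
$$

Swapping $\varepsilon_j$ and $\check\varepsilon_j$ leaves $S$ unchanged. We may therefore replace $G-\check G$ by $\sum_j\varsigma_j(\varepsilon_j-\check\varepsilon_j)G(Ae_j)$ and condition on $(\varepsilon,\check\varepsilon)$.

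Put $b=\max_j|\varepsilon_j-\check\varepsilon_j|$, so that $A\operatorname{diag}((\varepsilon_j-\check\varepsilon_j)^2)A'\preceq b^2\|A\|^2I$. The two variance matrices of the resulting series are then dominated by $b^2\|A\|^2$ times

$$
S'\Big(\sum_tW_t'W_t\Big)S\qquad\text{and}\qquad\operatorname{diag}\big(\|W_tS\|_F^2\big)_{t\le T}.
$$

The first has norm at most $\nu\|S\|^2$. For the second, (A.1) gives

$$
\|W_tS\|_F^2=\sum_s\|W_tW_s'(u_s+\check u_s)\|^2\le\kappa\nu\max_s\|u_s+\check u_s\|^2\le C\nu\|S\|^2 .
$$

Since $\|b\|_{L^4}\le C\sqrt{\log n}$, matrix Khintchine and Hölder's inequality give $\|Z\|_{L^2}\le C\epsilon(1+\|Z\|_{L^2})^{1/2}$. Solve this inequality and use $(\|G\|-1)_+\le Z$. ∎

**Lemma A.4.** *(i) For any $\zeta$ and $\eta>0$, $\Psi(\zeta)\le\eta^{-1}E\|\zeta\|^2+C\eta^2n$.*

*(ii) If $\zeta$ takes values in a nonrandom subspace $\mathcal E$, then $\Psi(\zeta)\le CE\|\zeta\|^2+\dim\mathcal E$.*

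*(iii) If $\zeta$ is affine, then $\Psi(\zeta)\le CE\|\zeta\|^2$.*

*Proof.* Let $\phi_j(x)=(|x|-|\varepsilon_j|)_+$. The upper bound on the density gives $E\phi_j(x)\le Cx^2$ for fixed $x$.

(i) Use $\phi_j(x)\le x^2/\eta+\eta1\{|\varepsilon_j|\le\eta\}$.

(ii) By symmetrization and contraction,

$$
E\sup_{z\in\mathcal E}\Big[\sum_j\{\phi_j(z_j)-E\phi_j(z_j)\}-\|z\|^2\Big]\le E\sup_{z\in\mathcal E}\big[2\varsigma'z-\|z\|^2\big]=\dim\mathcal E .
$$

Evaluate the expression inside the first supremum at $z=\zeta$.

(iii) Write $\zeta_j=b\varepsilon_j+\xi$, with $\xi$ independent of $\varepsilon_j$. Then $E\zeta_j^2=b^2E\varepsilon_j^2+E\xi^2$. Since $(|b|-\frac12)_+\le b^2$,

$$
\phi_j(\zeta_j)\le b^2|\varepsilon_j|+(|\xi|-|\varepsilon_j|/2)_+ .
$$

The expectation of the right side is at most $CE\zeta_j^2$. ∎

## Appendix B. Proofs of Corollaries 5.1 and 5.2

**Proof of Corollary 5.1.** Use $k=0$, $d=0$ and $\gamma=\|\Pi\|_*/h\le C\sqrt{\kappa/T}$. In (i), $W_tW_t'=\operatorname{diag}(\|x_{it}\|^2)$, so $\chi=0$. In (ii), $W_tW_t'-I$ is positive semidefinite, has bounded norm and has rank below $p$, so $\chi\le Cp/N$. In both cases Assumption 4.2(i) holds and implies $\nu\le CT\kappa$. Apply Theorem 4.1. ∎

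**Proof of Corollary 5.2.** "With high probability" means with probability at least $1-Cn^{-20}$. Exceptional events are negligible because the loss is bounded. In both models $\ell^2=m\le n$, so $\|\Pi\|_*\le C\sqrt n\le Ch$. For (i) and (ii), we may assume that $n$ is large and $N\ge\log^3n$, since the bounds are otherwise trivial.

Let $C_{ts}=\operatorname{Cov}(x_{it},x_{is})$. Since $\|L\|\le C_0$,

$$
\sum_s(\operatorname{tr}C_{ts})^2\le p\sum_s\|C_{ts}\|_F^2\le Cp^2. \tag{B.1}
$$

Also $\|Ex_{it}\|\le C$. Thus, for nonrandom $\phi_t,\theta_t\in\mathbf R^p$, Hanson–Wright gives

$$
\operatorname{Var}\Big(\sum_t(\phi_t'x_{it})(x_{it}'\theta_t)\Big)\le C\sum_t\|\phi_t\|^2\|\theta_t\|^2. \tag{B.2}
$$

In each model we construct $d$ with $G(d)=UV'+H$, where

$$
EH=0,\qquad E\langle H,\Phi\rangle^2\le C\|\Phi\|_F^2/n\quad\text{for every nonrandom }\Phi. \tag{B.3}
$$

Assumption 4.2(iii) then holds with $k=r$ and $\gamma=C(\|U'H\|+\|H\|^2)$. By (B.3), $E\|U'H\|_F^2\le C/N$ and $\|EH'H\|\le Cm/n$.

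*(i)* Let $X_i$ be the $T\times p$ matrix of asset $i$'s characteristics. With high probability, simultaneously over all indices,

$$
N_t\ge cN,\qquad\|x_{it}\|^2\asymp p,\qquad |x_{it}'x_{is}-\operatorname{tr}C_{ts}|\le C\sqrt{p\log n},\qquad\|X_i\|^2\le CT. \tag{B.4}
$$

The first is a binomial tail bound, and the middle two follow from Hanson–Wright. For the last, apply the sub-Gaussian tail bound to $a'(X_i-EX_i)b$ on $1/4$-nets of the two unit spheres, and use $\log^2n\le p\le T$. Hence Assumption 4.2(i) holds and $\chi=0$. By (B.1), $\nu\le CT\log n$.

On observed cells, put $d_{it}=q^{-1}x_{it}'\theta_{it}$, where $\theta_{it}=\Theta_t^{-1}U_iv_t$ satisfies $\|\theta_{it}\|^2\le C/n$. Property (B.3) follows from (B.2) and independence across assets. Sampling adds the variance $(q^{-1}-1)\sum E(\phi_{it}'x_{it})^2(x_{it}'\theta_{it})^2$, where the $\phi_{it}$ are the blocks of $\Phi$, and this obeys the same bound.

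The row blocks $H_i$ of $H$ are independent. With high probability,

$$
\|H_i\|\le\|U_i\|+\|X_i\|\max_t|d_{it}|\le C\sqrt{\log n/N}.
$$

Apply matrix Chernoff to the matrices $H_i'H_i$, each replaced by zero when this bound fails. It gives $\|H\|^2\le C(m/n+\log^2n/N)$ with high probability.

Now apply Theorem 4.1 conditionally on the design and take expectations. The terms $N^{-1/2}$ and $\log^2n/N$ are absorbed by $(T\log^3n/(Np))^{1/4}$.

*(ii)* We may assume that $p/N$ exceeds a large constant. Hanson–Wright on $1/4$-nets of the unit sphere in $\mathbf R^N$ gives, with high probability,

$$
\|NW_tW_s'-(\operatorname{tr}C_{ts})I_N\|\le C\sqrt{Np}\qquad\text{for all }t,s .
$$

The net argument in (i), applied to the $NT\times p$ matrix of all characteristics, gives $\|\sum_tW_t'W_t\|\le CT$. Thus Assumption 4.2(i) holds, and (B.1) yields $\nu\le CT$. Since $E(x_{it}'x_{i't})^2=\operatorname{tr}\Theta_t^2\le Cp$ for $i\ne i'$, we have $E\chi\le CN/p$.

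Put $d_{it}=x_{it}'\theta_t/\sqrt N$, where $\theta_t=\Theta_t^{-1}Uv_t$. Then

$$
He_t=N^{-1}\sum_i(x_{it}x_{it}'-\Theta_t)\theta_t ,
$$

and (B.3) follows from (B.2).

A centered Gaussian $p\times T$ matrix with covariance at most $s^2I$ has expected squared norm at most $Cs^2(p+T)$. The part of $H$ that is linear in $z=(z_i)$ is such a matrix, with $s^2\le C/n$.

The quadratic part is $\mathcal B(z,z)-E\mathcal B(z,z)$, where $\mathcal B(z,\tilde z)e_t=N^{-1}\sum_i(Lz_i)_t(L\tilde z_i)_t'\theta_t$. For an independent copy $\check z$, the vectors $z_\pm=(z\pm\check z)/\sqrt2$ are independent, and

$$
\mathcal B(z,z)-\mathcal B(\check z,\check z)=\mathcal B(z_+,z_-)+\mathcal B(z_-,z_+).
$$

Given $z_-$, the matrix $\mathcal B(z_+,z_-)$ is Gaussian, and we may take

$$
s^2=CN^{-2}\max_t\sum_i\{(Lz_{-,i})_t'\theta_t\}^2 .
$$

Since $N\ge\log T$, we have $Es^2\le C/n$. Jensen's inequality gives $E\|H\|^2\le C(p+T)/n$. Theorem 4.1 completes the proof, because $1/N\le T/p$.

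*(iii)* Fix $v\in\{\pm T^{-1/2}\}^T$ and a vector $b_0\in\mathbf R^m$ with equal entries and norm $\sqrt n$. Use the prior $\Pi=bv'$, where $b\sim N(b_0,I_m)$. With high probability, $\sqrt n/2\le\|b\|\le3\sqrt n$, and in Example 2.1 every block of $b$ has norm at most $3\sqrt T$. Hence Assumption 5.2 holds with high prior probability.

The posterior of $b$ is Gaussian with covariance $(I+T^{-1}\sum_tW_t'W_t)^{-1}$. With high probability, this matrix is at least $cI$ and all $\|w_{it}\|^2\ge c\kappa$. Each $\mu_j$ then has posterior variance at least $c\kappa/T=cm/n$. Any predictor therefore has posterior expected truncated loss at least $cm/n$. The exceptional events contribute only $O(n^{-20})$. ∎

## Appendix C. Proof of Theorem 5.1

It suffices to treat an arbitrary sequence of penalties. We take $\sigma=1$. The general case follows by rescaling, since (C.2) below does not depend on the truncation level. Expectations include the design unless written $E_\varepsilon$.

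Put $\tau=p/T=m/n$ and $\bar\lambda=\max\{\lambda,\sqrt m\}$, and note that $\tau h=\sqrt m$. Define

$$
\xi_{it}=x_{it}'\Big(\sum_{s\ne t}x_{is}\varepsilon_{is}v_s'-\bar\lambda U_i\Big)v_t .
$$

Given the design, $\xi_{it}$ is affine and independent of $\varepsilon_{it}$. Its conditional second moment is

$$
E_\varepsilon\xi_{it}^2=\sum_{s\ne t}(x_{it}'x_{is})^2(v_s'v_t)^2+\bar\lambda^2(x_{it}'U_iv_t)^2 .
$$

Using also $E_\varepsilon\xi_{it}^4\le C(E_\varepsilon\xi_{it}^2)^2$ and Minkowski's inequality, we obtain

$$
\sum_iE\xi_{it}^2=(m+\bar\lambda^2)\|v_t\|^2-m\|v_t\|^4,\qquad E\xi_{it}^4\le C\tau^2. \tag{C.1}
$$

Hence $n^{-1}\sum_jE\min\{\xi_j^2,1\}=(1+o(1))r(m+\bar\lambda^2)/n$. By the triangle inequality, it remains to prove

$$
\frac1n\sum_jE\min\{(\Delta_j-\xi_j)^2,1\}=o(\tau). \tag{C.2}
$$

*Step 1: a dual vector.* Let $\bar u=(\varepsilon-\xi)/\bar\lambda$ and $\bar M=E[G(\bar u)'G(\bar u)]$. For $t\ne s$, independence gives $E[x_{it}'x_{is}\varepsilon_{it}\xi_{is}]=p\,v_t'v_s$ and

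$$
E[x_{it}'x_{is}\xi_{it}\xi_{is}]=v_t'\big\{p(I-v_tv_t'-v_sv_s')+\bar\lambda^2U_i'U_i\big\}v_s .
$$

With $\varrho=m/\bar\lambda^2\le1$, it follows that $\bar M_{ts}=(1-\varrho)v_t'v_s+O(T^{-2})$.

Put $\iota_j=\|x_j\|^2/p-1$. Then $E\iota_j=0$ and $E\iota_j^4\le C/p^2$. By (C.1),

$$
\bar M_{tt}=\varrho+(1+\varrho)p\|v_t\|^2+o(\tau)
$$

uniformly in $t$. Therefore $\bar M\preceq\operatorname{diag}(1+2p\|v_t\|^2)+o(\tau)I$.

The conditional matrix $M(\bar u)$ is a sum of independent positive semidefinite matrices, namely the entrywise products of $X_iX_i'$ and $E_\varepsilon[\bar u_i\bar u_i']$, where $\bar u_i=(\bar u_{it})_{t\le T}$. By Schur's inequality and (B.4), with high probability each has norm at most

$$
\|X_i\|^2\max_tE_\varepsilon\bar u_{it}^2\le CT\log n/m .
$$

The growth conditions imply $\sqrt{T\log^2n/m}=o(\tau)$. Apply matrix Chernoff after diagonal rescaling and truncation. It provides a nonrandom $\epsilon=o(\tau)$ such that

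$$
u^\circ_{it}=c_t\bar u_{it},\qquad c_t=(1-\epsilon)(1+2p\|v_t\|^2)^{-1/2},
$$

satisfies $M(u^\circ)\preceq I$ with high probability.

We have $N\sum c_t=n-rm+o(m)$, $N\sum c_t^2=n-2rm+o(m)$, and $\tau\|\Pi\|_*=o(\sqrt m)$. Thus

$$
\begin{aligned}
E\mathcal D(u^\circ)&=\sum_tc_tv_t'\Sigma v_t+\frac N{\bar\lambda}\sum_tc_t-\frac\lambda{2\bar\lambda^2}\sum_tc_t^2\Big(N+\sum_iE\xi_{it}^2\Big)\\
&=\|\Pi\|_*+\frac n{\bar\lambda}-\frac{n\lambda}{2\bar\lambda^2}-\frac{r(m+\bar\lambda^2)}{2\bar\lambda}+o(\sqrt m).
\end{aligned} \tag{C.3}
$$

The last line uses $(\bar\lambda-\lambda)(\bar\lambda^2-m)=0$.

*Step 2: a matching upper bound.* Take $Q_0=(\bar\lambda-\lambda)I/p$ and $Q_1=V\Sigma V'+Q_0$. Put $D=\{G(\varepsilon)V-\bar\lambda U\}V'$. Apply (A.3) with $Z_1=(\Pi+D)V\Sigma^{-1/2}$ and $Z_2=V\Sigma^{1/2}$. The residual is

$$
e_{it}=(1-\|x_{it}\|^2\|v_t\|^2)\varepsilon_{it}-\xi_{it}.
$$

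Direct calculation gives

$$
\tfrac12E(\|Z_1\|_F^2+\|Z_2\|_F^2)=\|\Pi\|_*-r\bar\lambda+O(m/\sigma_r(\Pi)),
$$

$$
\operatorname{tr}Q_0=\frac{n(\bar\lambda-\lambda)}{\bar\lambda^2},\qquad E\|e\|^2=n-rm+r\bar\lambda^2+o(m).
$$

The matrix $\mathcal K_{Q_0}$ is diagonal with entries $\bar\lambda(1+b\iota_j)$, where $b=1-\lambda/\bar\lambda\in[0,1]$. With high probability all $|\iota_j|\le1/2$, and then

$$
e'\mathcal K_{Q_0}^{-1}e\le\bar\lambda^{-1}\sum_j(1-b\iota_j+2\iota_j^2)e_j^2 .
$$

The two correction terms contribute $O(n/p+n\tau/\sqrt p)/\bar\lambda=o(\sqrt m)$ in expectation, because $p^2/T\to\infty$.

We have thus bounded $E_\varepsilon J(Q_1)$, with high probability, by a function $\bar J$ of the design whose mean equals (C.3) up to $o(\sqrt m)$. Put $\delta=\{\bar J-E_\varepsilon\mathcal D(u^\circ)\}/h$, so that $E\delta=o(\tau)$.

Let $\mathcal G$ be the intersection of the high probability events above and (B.4). On $\mathcal G$, identity (A.2) gives $\delta\ge0$. Also $\|\delta\|_{L^2}\le Cn^3$, so $E[\delta1_{\mathcal G}]=o(\tau)$. Lemma A.2 applies conditionally on each design in $\mathcal G$, where $\sqrt\omega=o(\tau)$ uniformly.

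*Step 3: prediction.* Put $\zeta=\ell(\hat u-u^\circ)$. Let $\mathcal A_j$ be the event that $\varepsilon_j$ lies strictly between $\xi_j$ and $\Delta_j$. On this event Lemma A.1 gives $\hat u_ju_j^\circ\le0$, so $|\varepsilon_j-\xi_j|\le C|\zeta_j|$. Consequently, for every $s\ge1$,

$$
|\varepsilon_j-\xi_j|1_{\mathcal A_j}\le s^{-1}\big((s+1)C|\zeta_j|+|\xi_j|-|\varepsilon_j|\big)_+ .
$$

When $|\xi_j|\le1/(2C_0)$, integrating the left side over $\varepsilon_j$ gives at least $c\min\{(\Delta_j-\xi_j)^2,1\}$. By (C.1), $P(|\xi_j|>1/(2C_0))\le C\tau^2$.

Sum over $j$ and use convexity, Lemma A.2 for $\zeta$, and Lemma A.4(iii) for $\xi$. The left side of (C.2) is at most

$$
C\{s\cdot o(\tau)+\tau/s+\tau^2\}+P(\mathcal G^c).
$$

Letting $s\to\infty$ sufficiently slowly proves (C.2). ∎

## Appendix D. Proof of Theorem 5.2

Let $\hat Q=(\hat\Pi'\hat\Pi)^{1/2}$. For every $u$, feasible or not,

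$$
\operatorname{val}(y)\ge\mathcal D(u)+\|\hat\Pi\|_*-\langle G(u),\hat\Pi\rangle\ge\mathcal D(u)+\tfrac12\operatorname{tr}\big[\hat Q\{I-G(u)'G(u)\}\big]. \tag{D.1}
$$

The first inequality uses $\|e\|^2/(2\lambda)\ge u'e-\lambda\|u\|^2/2$ for the residual $e$, or $e=0$ when $\lambda=0$. The second uses a balanced factorization of $\hat\Pi$.

Take $Q_0$ and $J_0$ from Appendix A. By (A.2), (A.3) and Hanson–Wright,

$$
\operatorname{tr}\hat Q\le\operatorname{val}(y)\le\|\Pi\|_*+J_0+O_p(\sqrt n/\ell)=O_p(h). \tag{D.2}
$$

Let $A$ range over a fixed finite set of symmetric $r\times r$ matrices. Construct $d_A$ as in the proof of Corollary 5.2(i), with $UA$ in place of $U$. Let $z$ range over zero and a $1/4$-net of the unit sphere of $V^\perp$. Construct $\tilde u_z$ as in Step 2 of Appendix A, with $(V,z)$ in place of $V$.

Put $u=d_A+\tilde u_z$ and $\epsilon=p/T+\sqrt{T/N}$. The assumptions imply $T/N\to0$. By (A.4), (A.5) and the bounds on $H$ in Appendix B, uniformly in $A$ and $z$,

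$$
M(u)\preceq I+V(A^2-I)V'-zz'+O_p(\epsilon)I,\qquad E_\varepsilon\mathcal D(u)\ge\operatorname{tr}(A\Sigma)+J_0-O_p(\epsilon h).
$$

For a unit vector $\theta\in\mathbf R^T$, the vector $G(u)\theta$ is affine and its conditional mean has norm $O_p(1)$, uniformly in $\theta$. Its linear part has bounded Frobenius norm and operator norm at most $C\sqrt\kappa/\ell=C/\sqrt N$. Hanson–Wright with $x=CT$, and a union bound over $z$ and a $1/4$-net of $\theta$, give

$$
\max_{A,z}\|G(u)'G(u)-M(u)\|=O_p\big(\sqrt{T/N}\big).
$$

Since $\tilde u_z'\mathcal X\Pi=0$, the quadratic part of $\mathcal D(u)$ has operator norm at most $C/\ell$, and its linear part has norm at most $C\|d_A\|=O_p(\sqrt{T/\kappa})$. The same argument therefore gives $\max_{A,z}|\mathcal D(u)-E_\varepsilon\mathcal D(u)|=O_p(h/\sqrt N)$.

Now $\epsilon h/\sqrt n=\sqrt{p/T}+T/\sqrt{Np}\to0$. Substituting into (D.1) and using (D.2) yields, uniformly in $A$ and $z$,

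$$
\operatorname{tr}[(A-I)\Sigma]-\tfrac12\operatorname{tr}[(A^2-I)V'\hat QV]+\tfrac12z'\hat Qz\le o_p(\sqrt n). \tag{D.3}
$$

Taking $A=I$ shows that $\|(I-VV')\hat Q(I-VV')\|=o_p(\sqrt n)$.

Next take $z=0$, and let $\vartheta$ range over a fixed $1/4$-net of the unit sphere in $\mathbf R^r$. The choice $A=I-\vartheta\vartheta'$ shows that $\|V'\hat QV\|\le C\sqrt n+o_p(\sqrt n)$. For fixed $s\in(0,1)$, the choices $A=I\pm s\vartheta\vartheta'$ then give

$$
|\vartheta'(V'\hat QV-\Sigma)\vartheta|\le Cs\sqrt n+o_p(\sqrt n).
$$

Since $s$ is arbitrary, $\|V'\hat QV-\Sigma\|=o_p(\sqrt n)$. The off-diagonal block of $\hat Q$ is also $o_p(\sqrt n)$, because $\hat Q\succeq0$. Thus $\|\hat Q-V\Sigma V'\|=o_p(\sqrt n)$, and squaring proves the theorem. ∎
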